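# A Short Proof of the Transfer Risk Bound for Linear Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation fits a student classifier to the soft predictions of a teacher. For linear and deep linear students trained by gradient flow, Phuong and Lampert bounded the expected probability that the two classifiers disagree. We give a short, self-contained proof of their bound, including the convergence theorems beneath it and its version for approximate solutions. Convergence follows from the dissipation of the loss in the first layer. The risk bound follows from one chain of inequalities between Euclidean distances. We need no strong convexity, no differential equation for the end-to-end weights, and no triangle inequality for angles. The proof also shows that exact recovery of the teacher requires neither a small nor a balanced initialization.

## 1 Introduction

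In 2019, Phuong and Lampert gave a quantitative account of why soft labels are easy to learn from. They considered a linear teacher in dimension $d$ and a linear student, possibly parameterized as a deep network, trained on $n$ examples. Their main theorem (their Theorem 3) says that the transfer risk vanishes for $n\ge d$, and that for $n<d$ its expectation is at most

$$p(\beta)+p(\pi/2-\beta)^n\qquad\text{for every }\beta\in[0,\pi/2].$$

Here $p$ is the tail function of the angle between an input and the teacher's weight vector.

Most of the work behind this bound goes into identifying the trained student. The original proof establishes restricted strong convexity and deduces a Polyak–Łojasiewicz inequality. It then imports an equation for the product of the layers, integrates two logarithmic derivatives along it, and solves an implicit inequality for the norm of the student.

In this paper we reprove the whole result, starting from the definition of gradient flow. There are three steps. **1) Inside the span of the data, the student converges to the projected teacher.** One estimate covers all depths, and it does not assume balanced layers. **2) Outside the span, the student stays small**, because the first layer does not move there. This yields exactly the original condition on the initialization. **3) A student close to the teacher can err only near the decision boundary.** Measuring closeness by distance gives the exact and the approximate risk bound at once.

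## 2 Related Work

Distillation in its present form is due to Hinton et al. (2014). The model and the results reproved here are those of Phuong and Lampert (2019). From their proof we keep the splitting along the data span, the use of the initial loss to stay away from the origin, and the idea that one well-aligned training point suffices.

Ji and Zhu (2020) carry the analysis over to linearized networks. They obtain a tighter bound in terms of the realized angle between student and teacher, and refer to earlier work for the form of the trained student. Dang et al. (2026, Theorem A.8) identify the one-layer student for a general starting point. Neither result covers deep linear students, and we know of no second proof of the full theorem.

The closest precedent for our convergence argument is Ji and Telgarsky (2019), who study hard labels on separable data. They combine the dissipation of the loss with a lower bound on the first layer's gradient on bounded sets, and they handle large weights through an alignment lemma. We use the same first two ingredients. In place of alignment we use the standard fact that the gradient flow of a nonnegative function travels at most $O(\sqrt t)$ by time $t$.

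The conservation of balancedness and the resulting product identity come from Arora et al. (2018); see also Du et al. (2018). It is also known that the first layer is constant off the data span (Min et al., 2021; Gruber and Avron, 2024). We prove these facts where we use them.

A different route represents the end-to-end dynamics as a time-warped mirror flow (Azulay et al., 2021). Vega et al. (2026) develop a convergence theory for such flows and apply it to balanced networks of depth two, for which they find the exact limit. The risk bound needs less information than that, and we avoid the end-to-end dynamics altogether.

## 3 Background: The Linear Model

Inputs $x\in\mathbb R^d$ follow a distribution with a density. A vector $w$ defines the classifier $h_w(x)=\mathbb 1\{w^\top x\ge0\}$. The *teacher* is a fixed vector $w_*\ne\mathbf 0$, and the *transfer risk* of $w$ is

$$R(w)=\mathbb P_x\,[\,h_w(x)\ne h_{w_*}(x)\,].$$

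The *transfer set* consists of independent inputs $X=[x_1,\dots,x_n]$ with soft labels $y_i=\sigma(w_*^\top x_i)$, where $\sigma(u)=1/(1+e^{-u})$. The normalized cross-entropy loss is

$$f(w)=\frac1n\sum_{i=1}^n\ell_i(w^\top x_i),\qquad \ell_i(u)=\log(1+e^u)-y_iu-c_i,$$

with $c_i$ chosen so that $\min\ell_i=0$.

The *student* is a product $w^\top=W_N\cdots W_1$ of $N\ge1$ matrices, trained by gradient flow. With $g=\nabla f(w)$, the flow reads

$$\dot W_j=-\frac{\partial f(w)}{\partial W_j}=-(W_N\cdots W_{j+1})^\top g^\top(W_{j-1}\cdots W_1)^\top, \tag{1}$$

where empty products are identities. We write $L_t=f(w(t))$.

Let $S$ be the span of the $x_i$, let $P$ be the orthogonal projection onto $S$, and let $Q=I-P$. Put

$$\hat w=Pw_*.$$

Since the inputs have a density, $X$ almost surely has full rank. In that case $\hat w=w_*$ for $n\ge d$, and $\hat w=X(X^\top X)^{-1}X^\top w_*$ for $n<d$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

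## 4 Generalization from First Principles

Section 4.1 shows that training leads to $\hat w$. Section 4.2 states the risk bound, and Section 4.3 proves it.

### 4.1 Where Does the Student End Up?

We single out the first layer. With $v=(W_N\cdots W_2)^\top$, and $v=1$ if $N=1$, we have

$$w=W_1^\top v,\qquad \dot W_1=-v\,g^\top,\qquad g=\frac1n\sum_i\ell_i'(w^\top x_i)\,x_i\in S. \tag{2}$$

As in any gradient flow, $\dot L_t=-\sum_j\|\dot W_j\|_F^2\le0$. Integration and Cauchy–Schwarz give, for every $j$,

$$\int_0^t\|\dot W_j\|_F^2\le L_0,\qquad \|W_j(t)-W_j(0)\|_F\le\sqrt{tL_0}. \tag{3}$$

In particular the flow cannot blow up, so it exists for all $t\ge0$.

**Theorem 1 (Inside the data span).** *If $N=1$, or if $f(w(0))<f(\mathbf 0)$, then $Pw(t)\to\hat w$. For $n\ge d$, therefore, $w(t)\to w_*$ almost surely.*

For deep students, Phuong and Lampert also assume that the initialization is small and balanced.

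*Proof.* Each $\ell_i$ is strictly convex with its minimum at $w_*^\top x_i$, so it tends to infinity in both directions. The map $u\mapsto X^\top u$ is injective on $S$. Hence $K=\{u\in S:f(u)\le L_0\}$ is compact, and $\hat w$ is the only zero of $f$ in $K$. Since $f(Pw)=f(w)$, the curve $Pw(t)$ stays in $K$.

Let $D$ be the diameter of $K$. By convexity, $L_t\le g^\top(w-\hat w)=g^\top(Pw-\hat w)\le D\|g\|$. As $L_t$ is nonincreasing, (2) and (3) give

$$L_t^2\int_0^t\|v\|^2\;\le\;D^2\int_0^t\|v\|^2\|g\|^2\;=\;D^2\int_0^t\|\dot W_1\|_F^2\;\le\;D^2L_0. \tag{4}$$

The integral on the left diverges. This is clear if $N=1$. Otherwise $f(w(t))\le L_0<f(\mathbf 0)$ keeps $w(t)$ bounded away from $\mathbf 0$, so by (3)

$$\|v\|^2\ge\frac{\|w\|^2}{\|W_1\|^2}\ge\frac{c}{1+t}\qquad\text{for some }c>0.$$

Thus $L_t\to0$, and the only limit point of $Pw(t)$ in the compact set $K$ is $\hat w$. ∎

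The next theorem controls the remaining component, $Qw(t)$.

**Theorem 2 (The trained student).**

*(a) If $N=1$ and $w(0)=\mathbf 0$, then $w(t)\to\hat w$.*

*(b) Let $N\ge2$ and $\epsilon>0$. Suppose that $f(w(0))<f(\mathbf 0)$, that the balancedness equations $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ hold at $t=0$ for $1\le j<N$, and that*

$$\|w(0)\|<\|\hat w\|\left(\frac{\epsilon^2}{\epsilon^2+\|\hat w\|^2}\right)^{N/2}. \tag{5}$$

*Then $\|w(t)-\hat w\|\le\epsilon$ for all large $t$.*

The right side of (5) equals $\epsilon^N(\epsilon^2\|\hat w\|^{-2/N}+\|\hat w\|^{2-2/N})^{-N/2}$ and is less than $\|\hat w\|$. So (5) is exactly the smallness condition of Phuong and Lampert, and our Theorems 1 and 2 together contain their Theorems 1 and 2.

*Proof.* By (2), $\dot W_1Q=0$. Hence

$$Qw(t)=Q\,W_1(0)^\top v(t). \tag{6}$$

In case (a) this vanishes, and Theorem 1 finishes the proof.

In case (b), (1) gives $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$. Adding the transposed identity shows that balancedness holds at all times. So all layers have the same spectral norm $s(t)$, and induction on $j$ gives

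$$(W_j\cdots W_1)(W_j\cdots W_1)^\top=(W_jW_j^\top)^j.$$

Since $W_N$ is a row vector, the case $j=N$ says $\|w\|=s^N$. Now (6) yields

$$\|Qw(t)\|\le s(0)\,s(t)^{N-1}=\left(\frac{\|w(0)\|}{\|w(t)\|}\right)^{1/N}\|w(t)\|. \tag{7}$$

By (5) we can choose $\kappa$ with $(\|w(0)\|/\|\hat w\|)^{2/N}<\kappa<\epsilon^2/(\epsilon^2+\|\hat w\|^2)$. By Theorem 1, $\|w\|\ge\|Pw\|\to\|\hat w\|$. For large $t$, (7) therefore gives $\|Qw\|^2\le\kappa(\|Pw\|^2+\|Qw\|^2)$, and so

$$\|w-\hat w\|^2\le\|Pw-\hat w\|^2+\frac{\kappa}{1-\kappa}\|Pw\|^2\;\longrightarrow\;\frac{\kappa}{1-\kappa}\|\hat w\|^2<\epsilon^2.\qquad∎$$

### 4.2 How Often Does the Student Err?

For $x\ne\mathbf 0$, define the unsigned angle $\alpha(x)\in[0,\pi/2]$ and its tail function by

$$\cos\alpha(x)=\frac{|w_*^\top x|}{\|w_*\|\,\|x\|},\qquad p(\theta)=\mathbb P_x[\alpha(x)\ge\theta].$$

By Section 4.1, $\hat w$ is the vector learned by distillation. For deep students with $n<d$ this is meant, as in the original theorem, in the limit $\epsilon\to0$. Part (a) below is the main theorem of Phuong and Lampert. Part (b) also covers positive $\epsilon$.

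**Theorem 3 (Transfer risk bound).**

*(a) If $n\ge d$, then $\mathbb E_X R(\hat w)=0$. If $n<d$, then for every $\beta\in[0,\pi/2]$,*

$$\mathbb E_X R(\hat w)\le p(\beta)+p(\pi/2-\beta)^n.$$

*(b) Let $\epsilon\ge0$ and $\beta,\gamma\in[0,\pi/2]$ satisfy*

$$\sin\gamma+\epsilon/\|w_*\|\le\cos\beta. \tag{8}$$

*With probability at least $1-p(\gamma)^n$, every $w$ with $\|w-\hat w\|\le\epsilon$ has $R(w)\le p(\beta)$. Hence a student that is almost surely within $\epsilon$ of $\hat w$ has expected risk at most $p(\beta)+p(\gamma)^n$.*

Part (b) holds simultaneously over a ball, so it also bounds $\mathbb E\limsup_{t\to\infty}R(w(t))$ for the deep student of Theorem 2. For $\beta<\pi/2$ we may let $\gamma\uparrow\pi/2-\beta$ as $\epsilon\to0$. Since $p$ is left-continuous, this bound then tends to the one in (a).

Before the proof, we derive the approximate bound in its original form.

**Corollary 1 (Approximate distillation).** *Let $\delta\in[0,\pi/2]$, and let the student $w$ satisfy $\|w-\hat w\|\le\delta^2\|w_*\|/\pi$ almost surely. Then for every $\beta\in[0,\pi/2-\delta]$,*

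$$\mathbb E\,R(w)\le p(\beta)+p(\pi/2-\delta-\beta)^n.$$

*Proof.* Take $\gamma=\pi/2-\delta-\beta$ and $\epsilon=\delta^2\|w_*\|/\pi$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we have $\cos\beta-\sin\gamma=\int_\beta^{\beta+\delta}\sin\theta\,d\theta\ge\delta^2/\pi$. This is (8). ∎

Theorem D.1 in the supplement of Phuong and Lampert draws the same conclusion from $\|w-\hat w\|\le\delta^2\|\hat w\|/(2\pi)$. That assumption is stronger, because $\|\hat w\|\le\|w_*\|$. (Their $\delta$ is defined through the random vector $\hat w$, and we read it as a deterministic upper bound.)

### 4.3 Proof of Theorem 3

Let $\|w-\hat w\|\le\epsilon$, and suppose that $h_w(x)\ne h_{w_*}(x)$. Then $x\ne\mathbf 0$ and $|w_*^\top x|\le|(w_*-w)^\top x|\le\|w_*-w\|\,\|x\|$. So for every $i$,

$$\|w_*\|\cos\alpha(x)\;\le\;\|w_*-w\|\;\le\;\epsilon+\|w_*-\hat w\|\;\le\;\epsilon+\|w_*\|\sin\alpha(x_i). \tag{9}$$

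The last step holds because $\hat w$ is the point of $S$ nearest to $w_*$, and $S$ contains the line $\mathbb Rx_i$, whose distance from $w_*$ is $\|w_*\|\sin\alpha(x_i)$.

With probability $1-p(\gamma)^n$, some $i$ has $\alpha(x_i)<\gamma$. On this event, (8) and (9) force $\alpha(x)>\beta$ at every error $x$, so $R(w)\le p(\beta)$. Off this event, $R(w)\le1$. This proves (b).

For (a) with $n<d$, take $\epsilon=0$ and $\gamma=\pi/2-\beta$. For $n\ge d$, we have $\hat w=w_*$ almost surely. ∎

## 5 Why Is the Proof Short?

Phuong and Lampert attribute the success of distillation to three factors. We describe how each one enters the proof above, and which parts of the original argument are no longer needed.

### 5.1 Data Geometry

The two ends of (9) involve the teacher's distances to the hyperplane $x^\perp$ and to the line $\mathbb Rx_i$. Distances need no case distinction by class and no triangle inequality on the sphere. An optimization error simply adds to them. The lemma that converts this error into an angle therefore disappears, and so does the second proof for approximate students.

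### 5.2 Optimization Bias

Estimate (4) replaces the Hessian bound, restricted strong convexity, the Polyak–Łojasiewicz inequality, and the separate convergence proofs for shallow and deep students. It applies to any smooth, strictly convex losses $\ell_i$ that are minimized at the teacher's logits.

Inequality (7) also occurs in the original proof, where it is obtained by integrating the end-to-end equation of Arora et al. (2018). Here it is submultiplicativity of the norm, applied to (6). We then use it with a lower bound on $\|w(t)\|$, which Theorem 1 supplies. The original proof uses an upper bound, and finding that bound is what leads to its implicit inequality.

The original argument does show along the way that the loss decays exponentially in training time, and (4) gives a slower rate. That rate is not part of any of the theorems reproved here.

### 5.3 Strong Monotonicity

The original proof uses a QR factorization to show that more data never increases the angle between $\hat w$ and $w_*$. We need only the nearest-point property of a projection. The monotonicity statement itself follows from that property: for $\hat w\neq\mathbf 0$, the sine of the angle is $\operatorname{dist}(w_*,S)/\|w_*\|$, which cannot increase when $S$ grows.

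## 6 Conclusion

The transfer risk bound for linear distillation rests on three elementary inequalities: (4) inside the data span, (7) outside it, and (9) for the test error. Balancedness is used only for (7), so it plays no role when $n\ge d$. For $n<d$, identity (6) reduces the analysis of any other initialization covered by Theorem 1 to an upper bound on $\|W_N\cdots W_2\|$.
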